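# A Direct Proof of Full Kullback–Leibler Support for Mixtures of Continuation-ratio Logits Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof of the theorem of Kang and Kottas that logit stick-breaking mixtures of continuation-ratio logits models have full Kullback–Leibler support. When finitely many covariate vectors are listed by decreasing norm, a hyperplane separates each one from its successors. The stick-breaking weights can therefore assign each vector its own mixture component, and the intercepts of that component can reproduce the target probabilities. The theorem then follows by continuity in finitely many Gaussian coefficients. The proof uses no latent responses, copulas, or earlier support theorems, and it allows the target probabilities to vanish. It also avoids a nondegeneracy condition, invoked in the original argument, that fails for linear predictors. Of the two simplified versions of the model, we show that the common-atoms version has full support and that the common-weights version in general does not.

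## 1 Introduction

In ordinal regression, the unknown is a probability vector on $C$ ordered categories that varies with a covariate vector $\mathbf x$. A nonparametric prior for this object should give positive probability to every neighborhood of every candidate. When covariates enter the prior only through linear predictors, this property is not evident, since a single linear predictor has only finitely many degrees of freedom.

Support in the Kullback–Leibler (KL) sense has been studied extensively for mixtures with continuous responses. Wu and Ghosal (2008) treat kernel mixtures without covariates. Barrientos et al. (2012) treat dependent stick-breaking mixtures, under conditions on the copulas that link different covariate values. Pati et al. (2013) and Norets and Pelenis (2014) establish posterior consistency for covariate-dependent mixtures. For discrete responses, a common strategy is to transfer a support result from a latent continuous variable (Canale and Dunson, 2011; DeYoreo and Kottas, 2018).

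The work closest to ours is Kang and Kottas (2022). They mix continuation-ratio logits kernels (Tutz, 1991) with weights from the logit stick-breaking process (LSBP; Ren et al., 2011; Rigon and Durante, 2021). Their Theorem 1 states that the resulting prior has full KL support. Their proof, the only one we know of, follows the latent variable strategy and rests on Barrientos et al. (2012).

We prove the theorem directly, by combining two existing ideas. The first is to classify a finite set by cutting off its points with successive hyperplanes. This is the chopping procedure for threshold decision lists; see Anthony (2004), and Rivest (1987) for decision lists in general. The second is to bound a mixture from below by selected components, and to make its logit weights steep so that those components dominate. This device is familiar from approximation theory for mixtures of experts (e.g., Norets, 2010). Our contribution is the observation that steep LSBP weights carry out the chopping procedure, and that this suffices for the theorem.

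Section 2 defines the model, states the theorem, and compares the two arguments. Section 3 treats the simplified models, and Section 4 contains closing remarks. Complete proofs are in the Supplementary Material, which follows the references.

## 2 The general model

### 2.1 From kernel and weights to the prior

As in Kang and Kottas (2022, Section 2.3), the covariate vector $\mathbf x\in\mathcal X\subseteq\mathbb R^p$ includes the intercept. Thus $\mathbf x^T\mathbf e=1$ for all $\mathbf x\in\mathcal X$, where $\mathbf e=(1,0,\ldots,0)^T$. Nothing else is assumed about $\mathcal X$.

Let $\varphi(s)=e^s/(1+e^s)$. For $\boldsymbol\theta\in\mathbb R^{C-1}$, the continuation-ratio logits kernel is the strictly positive mass function

$$
K(y\mid\boldsymbol\theta)=\varphi(\theta_y)\prod_{k<y}\{1-\varphi(\theta_k)\},\qquad y=1,\ldots,C, \tag{1}
$$

where the factor $\varphi(\theta_y)$ is omitted for $y=C$. The response probabilities are

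$$
p_{\mathbf x}(y)=\sum_{\ell=1}^{\infty}\omega_\ell(\mathbf x)\,K(y\mid\boldsymbol\theta_\ell(\mathbf x)), \tag{2}
$$

with weights and atoms

$$
\omega_\ell(\mathbf x)=\varphi(\mathbf x^T\boldsymbol\gamma_\ell)\prod_{h<\ell}\{1-\varphi(\mathbf x^T\boldsymbol\gamma_h)\},\qquad
\boldsymbol\theta_\ell(\mathbf x)=(\mathbf x^T\boldsymbol\beta_{1\ell},\ldots,\mathbf x^T\boldsymbol\beta_{C-1,\ell}). \tag{3}
$$

For each $\mathbf x$, the weights will sum to one almost surely, because the breaking proportions are positive and, under the prior below, i.i.d.

Under the prior $\Pi$, given the hyperparameters, the coefficient vectors are independent with

$$
\boldsymbol\gamma_\ell\sim N(\boldsymbol\gamma_0,\Gamma_0),\qquad \boldsymbol\beta_{j\ell}\sim N(\boldsymbol\mu_j,\Sigma_j), \tag{4}
$$

where the covariance matrices are positive definite. The pairs $(\boldsymbol\mu_j,\Sigma_j)$ may be fixed, or may have a hyperprior such as the normal-inverse-Wishart prior of Kang and Kottas. In either case, the coefficients of finitely many components have an everywhere positive joint density, since their law is a nonsingular Gaussian or a mixture of such Gaussians.

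### 2.2 Kullback–Leibler support

For mass functions $q$ and $r$ on $\{1,\ldots,C\}$, write $\mathrm{KL}(q,r)=\sum_y q(y)\log\{q(y)/r(y)\}$, with $0\log 0=0$. We use the definition of support in Kang and Kottas (2022, Section S2.3). A collection of mass functions $\{p^0_{\mathbf x}:\mathbf x\in\mathcal X\}$ is in the *KL support* of $\Pi$ if

$$
\Pi\left\{\mathrm{KL}(p^0_{\mathbf x_t},p_{\mathbf x_t})<\epsilon\ \text{ for } t=1,\ldots,n\right\}>0 \tag{5}
$$

for every $\epsilon>0$, every $n\ge1$, and all $\mathbf x_1,\ldots,\mathbf x_n\in\mathcal X$.

**Theorem 1.** *Under the LSBP mixture prior (1)–(4), every collection $\{p^0_{\mathbf x}:\mathbf x\in\mathcal X\}$ of strictly positive mass functions on $\{1,\ldots,C\}$ is in the KL support. The conclusion also holds without strict positivity.*

The first assertion is Theorem 1 of Kang and Kottas (2022). The proof, in Section S1.1, keeps only the $t$th term of (2) at $\mathbf x_t$. With the points sorted by decreasing norm, the $t$th breaking proportion can be made nearly one at $\mathbf x_t$ and nearly zero at all later points. Its values at earlier points do not matter, because almost none of the stick remains there.

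The intercept is part of the original model, and the theorem would be false without it. If $\mathbf x=\mathbf 0$ were allowed, then $p_{\mathbf 0}(1)=1/2$ almost surely. Excluding the origin does not remove the obstruction.

**Proposition 1.** *Consider (1)–(4) without an intercept, with $p=1$, $C=2$ and $\mathcal X=\{-2,-1,1,2\}$. The collection given by $p^0_{\pm1}(1)=0.9$ and $p^0_{\pm2}(1)=0.1$ is not in the KL support.*

### 2.3 Direct argument vs latent variable argument

The original argument has five stages:

1. The response is represented through a latent vector in $\mathbb R^{C-1}$.
2. The prior is expressed as a dependent stick-breaking process with Gaussian copulas.
3. Four conditions on the latent kernel are checked, in order to apply Theorem 10 of Barrientos et al. (2012).
4. A latent density is constructed for the target, and four further conditions are checked for it.
5. The conclusion is transferred back to the ordinal scale.

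The direct proof needs none of these stages.

It also avoids a gap. In applying the cited theorem, the original argument asserts that the Gaussian copulas have positive densities. However, $(\mathbf x_1^T\boldsymbol\gamma_\ell,\ldots,\mathbf x_n^T\boldsymbol\gamma_\ell)$ lies in a subspace of dimension at most $p$, so its copula has no density when $n>p$. The same is true of the atoms. The direct proof asks each linear predictor for only one pattern of signs, and that pattern is attainable for every $n$.

## 3 Simplified models

Kang and Kottas also consider models in which only the atoms, or only the weights, depend on the covariates. Corollary 1 of their Supplementary Material asserts full KL support for both. The two cases turn out to differ.

### 3.1 The common-weights model

Here the atoms are as in (3), while the weights $\omega_\ell$ come from a Dirichlet process and do not depend on $\mathbf x$. Such mixtures are known to restrict the regression function for continuous responses (see Wade and Inácio, 2025). They restrict ordinal probabilities as well.

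**Proposition 2.** *Suppose that $\mathcal X$ contains distinct points $\mathbf x_1,\mathbf x_2,\mathbf x_3$, with $\mathbf x_2$ on the segment joining the other two. No collection with $p^0_{\mathbf x_1}(1)=p^0_{\mathbf x_3}(1)=0.1$ and $p^0_{\mathbf x_2}(1)=0.8$ is in the KL support of the common-weights prior.*

The common-weights part of that corollary therefore fails, which shows that the degeneracy noted in Section 2.3 has real consequences.

### 3.2 The common-atoms model

Here the weights are as in (3), and $\boldsymbol\theta_\ell(\mathbf x)=\boldsymbol\theta_\ell$. Given the hyperparameters, the $\theta_{j\ell}\sim N(\mu_j,\sigma_j^2)$ are independent of each other and of the weights, with $\sigma_j^2>0$. The atoms chosen in the proof of Theorem 1 are already constant in $\mathbf x$, so this part of the corollary holds.

**Corollary 1.** *Every collection of mass functions $\{p^0_{\mathbf x}:\mathbf x\in\mathcal X\}$ is in the KL support of the common-atoms prior.*

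## 4 Discussion

Full KL support of the LSBP mixture comes from the sequential form of its weights. Covariate dependence in the weights is sufficient, whereas linear covariate dependence in the atoms is neither necessary nor sufficient.

The proof uses little of the specific model. The Gaussian priors enter only through the positivity of their densities. The logistic function in the weights can be replaced by any continuous distribution function with values in $(0,1)$, so probit weights are covered too.

Like the original theorem, Theorem 1 concerns arbitrary finite sets of covariate values, and so requires no regularity of $\mathbf x\mapsto p^0_{\mathbf x}$. Neighborhoods defined by a supremum or an integral over $\mathcal X$ are a separate question, which we do not address.

---

# Supplementary Material

## S1 Proofs

### S1.1 Proof of Theorem 1

Fix $\epsilon>0$ and $\mathbf x_1,\ldots,\mathbf x_n\in\mathcal X$. Repetitions and order do not affect (5), so assume that the points are distinct and that $\|\mathbf x_1\|\ge\cdots\ge\|\mathbf x_n\|$ in the Euclidean norm. Write $q_t=p^0_{\mathbf x_t}$.

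By (2), $p_{\mathbf x_t}(y)\ge\omega_t(\mathbf x_t)K(y\mid\boldsymbol\theta_t(\mathbf x_t))$, and hence

$$
\mathrm{KL}(q_t,p_{\mathbf x_t})\ \le\ D_t:=\mathrm{KL}\big(q_t,K(\cdot\mid\boldsymbol\theta_t(\mathbf x_t))\big)-\log\omega_t(\mathbf x_t). \tag{S1}
$$

Each $D_t$ is a continuous function of the coefficients of the first $n$ components, and these have an everywhere positive density on $\mathbb R^{nCp}$. It therefore suffices to show that the open set $\{\max_t D_t<\epsilon\}$ is nonempty.

*Atoms.* Put $S_{jt}=\sum_{k\ge j}q_t(k)$ and take $\boldsymbol\beta_{jt}=\log\{q_t(j)/S_{j+1,t}\}\,\mathbf e$ for $j<C$. Then

$$
\varphi(\mathbf x_t^T\boldsymbol\beta_{jt})=q_t(j)/S_{jt},\qquad 1-\varphi(\mathbf x_t^T\boldsymbol\beta_{jt})=S_{j+1,t}/S_{jt}.
$$

The product in (1) telescopes to $K(\cdot\mid\boldsymbol\theta_t(\mathbf x_t))=q_t$, so the first term of $D_t$ is zero.

*Weights.* For $h<t$,

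$$
d_{ht}:=\|\mathbf x_h\|^2-\mathbf x_t^T\mathbf x_h=\tfrac12\|\mathbf x_h-\mathbf x_t\|^2+\tfrac12\big(\|\mathbf x_h\|^2-\|\mathbf x_t\|^2\big)>0.
$$

Choose $\delta>0$ smaller than all the $d_{ht}$, and take $\boldsymbol\gamma_h=M\{\mathbf x_h+(\delta-\|\mathbf x_h\|^2)\,\mathbf e\}$ for $h\le n$. By (3), for each $t\le n$,

$$
\omega_t(\mathbf x_t)=\varphi(M\delta)\prod_{h<t}\big\{1-\varphi\big(M(\delta-d_{ht})\big)\big\}\ \longrightarrow\ 1\qquad\text{as } M\to\infty.
$$

Thus $\max_tD_t<\epsilon$ for large $M$, which proves the first assertion.

If some $q_t$ has zero entries, choose the atoms to reproduce the positive mass functions $(1-\eta)q_t+\eta/C$ instead, with $0<\eta<1$. The first term of $D_t$ is then at most $-\log(1-\eta)$, which is below $\epsilon/2$ for small $\eta$. The rest is unchanged. $\square$

### S1.2 Proof of Proposition 1

Here and in Section S1.3 we use Pinsker's inequality, in the form $\mathrm{KL}(q,r)\ge2\{q(y)-r(y)\}^2$ for every category $y$.

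Given the coefficients, choose $s\in\{-1,1\}$ with $s\gamma_1\ge0$. Then $\omega_1(s)\ge1/2$ and $\omega_1(2s)\ge1/2$. The numbers $s\beta_{11}$ and $2s\beta_{11}$ have the same sign, so some category $y$ has probability at least $1/2$ under the first kernel at both points. Hence $p_s(y)\ge1/4$ and $p_{2s}(y)\ge1/4$.

At one of these two points the target probability of $y$ is $0.1$, so the divergence there is at least $2(0.15)^2=0.045$. For the four points of $\mathcal X$ and $\epsilon=0.045$, the event in (5) therefore has probability zero. $\square$

### S1.3 Proof of Proposition 2

For any $\boldsymbol\beta$, the number $\mathbf x_2^T\boldsymbol\beta$ lies between $\mathbf x_1^T\boldsymbol\beta$ and $\mathbf x_3^T\boldsymbol\beta$. Since $\varphi$ is positive and increasing,

$$
\varphi(\mathbf x_2^T\boldsymbol\beta)\le\varphi(\mathbf x_1^T\boldsymbol\beta)+\varphi(\mathbf x_3^T\boldsymbol\beta).
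$$

Set $\boldsymbol\beta=\boldsymbol\beta_{1\ell}$, multiply by $\omega_\ell$, and sum over $\ell$ to obtain

$$
p_{\mathbf x_2}(1)-p_{\mathbf x_1}(1)-p_{\mathbf x_3}(1)\le0.
$$

For the target, the left side equals $0.6$. Hence $|p_{\mathbf x_t}(1)-p^0_{\mathbf x_t}(1)|\ge0.2$ for some $t$, and the divergence at that point is at least $0.08$. For these three points and $\epsilon=0.08$, the event in (5) has probability zero. $\square$

### S1.4 Proof of Corollary 1

Inequality (S1) holds with $\boldsymbol\theta_t$ in place of $\boldsymbol\theta_t(\mathbf x_t)$. Its right side is continuous in $(\boldsymbol\gamma_\ell,\boldsymbol\theta_\ell)_{\ell\le n}$, which has an everywhere positive density. Take the $\boldsymbol\gamma_h$ and $\boldsymbol\beta_{jt}$ constructed in Section S1.1, and set $\theta_{jt}=\mathbf x_t^T\boldsymbol\beta_{jt}$. The values of the $D_t$ are the same as there, so the open set $\{\max_tD_t<\epsilon\}$ is nonempty and has positive prior probability. $\square$
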